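\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[square,numbers]{natbib}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{w}}
\newcommand{\up}{\overline{w}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\sgn}{sgn}

\title{Pure Bayesian Nash Equilibrium for All Independent Finite Priors\\ Is Undecidable in Games with Linear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Following Huot and Edalat, call the payoff matrix of a linear Bayesian game (a uniform multigame) \emph{full} if the game has a pure Bayesian Nash Equilibrium for every finite type space with independent types. We prove that fullness is undecidable. This holds for symmetric two-agent games with a fixed, large number of actions in which the only private information is a marginal cost in $[0,1]$. More precisely, the sets of parameters $z\in[0,1]^d$ at which a rational affine family of such games is full are exactly the effectively closed sets. The same holds for network games with two actions and many agents. For network games of unbounded size, undecidability survives all small payoff perturbations that respect the interaction graph. We also settle two tractable parts of the classification. With at least two local games, every payoff matrix has a pure equilibrium for some finite prior, as Huot and Edalat conjectured. With two agents and two actions, fullness is decided by linear programming.
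\end{abstract}

\section{Introduction}

A model of strategic interaction under private information has two ingredients, the payoffs and the distribution of types. The modeller is usually much more confident about the first. Existence theorems are therefore most useful when they place conditions on payoffs alone and hold for a whole class of distributions.

For independent atomless types, finitely many actions and private values, no condition is needed: a pure equilibrium always exists \citep{RR,MW}. For finite type spaces this is false, and existence is usually derived from a potential or from strategic complementarities. It is natural to ask for the exact condition on payoffs. We show that no computable condition exists, even when types are one-dimensional and enter payoffs linearly.

\subsection{Linear Bayesian games and their classification}

\begin{dfn}[Uniform multigame \citep{EGG,HE}]
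A \emph{uniform multigame} has $n$ agents with finite action sets and $m$ \emph{local games}. Its \emph{payoff matrix} $U$ lists the payoff $u_{ij}(a)$ of agent $i$ in local game $j$ at each action profile $a$. The type of agent $i$ is a probability vector $\theta_i\in\R^m$, and its utility is $\sum_j\theta_{ij}u_{ij}(a)$. When $m=2$ we speak of a \emph{double game} and identify the type $(1-\theta,\theta)$ with $\theta\in[0,1]$.
\end{dfn}

Types are independent throughout the paper. A \emph{prior} is thus a tuple $(\mu_1,\dots,\mu_n)$ of Borel probability measures on types. It is \emph{finite} if each $\mu_i$ has finite support. A \emph{pure Bayesian Nash Equilibrium} (pure BNE) is a profile of measurable maps from types to actions under which $\mu_i$-almost every type of each agent $i$ plays a best response.

\begin{dfn}[Classification \citep{HE}]
A payoff matrix is \emph{full} if the game has a pure BNE for every finite prior, \emph{solutionless} if it has one for no finite prior, and \emph{hybrid} otherwise.
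\end{dfn}

Huot and Edalat \citep{HE} introduced this classification for double games with two agents and two actions. They gave a sufficient condition for fullness, found by experiment that it is not necessary, and conjectured that no matrix is solutionless. They also pointed out that their existence theorem for continuous priors lacks a general counterpart for discrete ones. We study their classification in games of every size. Two familiar kinds of double game will be enough for our lower bounds.

\begin{dfn}[Quantity game]
In a \emph{quantity game}, two agents choose quantities in $\{0,1,\dots,K\}$. An agent of type $\theta\in[0,1]$ who chooses $q$ against $q'$ receives $R(q,q')-\theta q$. The real matrix $R$ is the same for both agents.
\end{dfn}

\begin{dfn}[Network game]
In a \emph{network game}, each agent $j$ chooses $a_j\in\{0,1\}$ and receives $a_j(\tau_j(a)-\theta_j)$, where $\theta_j\in[0,1]$ and the \emph{threshold} $\tau_j$ is an affine function of the other agents' actions. The \emph{neighbours} of $j$ are the agents with a non-zero coefficient in $\tau_j$. The game is \emph{bipartite} if the agents are divided into two \emph{sides} so that all neighbours of an agent are on the opposite side.
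\end{dfn}

In both cases the local games are obtained at $\theta=0$ and $\theta=1$. A quantity game is a symmetric duopoly with arbitrary revenues and private marginal costs. Network games are threshold models of binary choice in the tradition of \citep{Gran,BD}.

\subsection{Results}

A \emph{rational family} $(U_z)_{z\in[0,1]^d}$ consists of payoff matrices of one size whose entries are affine functions of $z$ with rational coefficients. A set $P\subseteq[0,1]^d$ is \emph{effectively closed} if it is obtained from the cube by removing a computably enumerable collection of open boxes with rational corners. Examples include the Cantor set and sets that encode the halting problem. Our main results are the following.

\begin{enumerate}
\item The sets $\{z: U_z\text{ is full}\}$ arising from rational families are exactly the effectively closed sets. Each is obtained from quantity games, and also from bipartite network games (Theorem~\ref{thm:universal}).
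\item Consequently, fullness is undecidable for quantity games with some fixed number of actions, and for network games with some fixed number of agents. The number of types needed to refute fullness has no computable bound (Corollary~\ref{cor:undecidable}).
\item From a Turing machine one can compute a network game and a radius $\eta>0$ with the following property. The double games on the same interaction graph with payoffs within $\eta$ are all hybrid if the machine halts, and all full if it does not (Theorem~\ref{thm:robust}). Here the number of agents depends on the machine.
\end{enumerate}

Section~\ref{sec:discrete} contains the elementary results, including the conjecture on solutionless matrices and an exact criterion for two agents with two actions. Section~\ref{sec:test} develops the main construction. It treats the distribution functions of the prior as the record of a computation, and builds a game in which every error in this record produces a pure equilibrium. Section~\ref{sec:full} proves the two theorems.

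\subsection{Related work}

Pure equilibria of Bayesian games are guaranteed by strategic complementarities \citep{Vives} and by potentials \citep{HPTB,EH}. Sufficient conditions for signed network games with two actions appear in \citep{VACF}. Several questions of the form ``which payoff structures always have a pure equilibrium?'' have exact answers, for example in weighted congestion games \citep{HK}, cost sharing games \citep{GMW} and two-action network games of strategic substitutes \citep{Neary}. Edalat and Hossein Ghorban \citep{EG} characterize when a single strategy profile is an equilibrium for all priors. In the present problem the equilibrium may depend on the prior.

For a \emph{given} finite Bayesian game, existence of a pure BNE is NP-complete \citep{CS}. Undecidability results are known for games with infinitely many actions \citep{Prasad} and for stochastic games \citep{UW}. The universality theorems of \citep{Datta,Levy,VV} realize semialgebraic sets through equilibria of finite games. Our games are played once and have finitely many actions, and each finite prior gives a semialgebraic condition. It is the quantifier over priors that takes us beyond semialgebraic and decidable sets. We know of no earlier undecidability result for this question.

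We borrow several ideas. Recording a halting computation in an unknown finite structure goes back to Trakhtenbrot \citep{Trak}, and checking it by local tiling rules to Wang and B\"uchi \citep{Wang,Buchi}. Auxiliary two-action agents enforce inequalities in \citep{Levy,VV}. Letting one agent represent a class of mutually non-adjacent agents is a standard step in the complexity of Nash equilibrium \citep{DGP,CDT}. The difficulty specific to our setting is that a game can read its prior only at thresholds produced by an equilibrium. Section~\ref{sec:chains} shows how to force enough such thresholds to exist.

\section{Uniform multigames with discrete type space}\label{sec:discrete}

\subsection{General remarks}

\begin{prop}\label{prop:solutionless}
If $m\ge2$, no payoff matrix is solutionless.
\end{prop}

\begin{proof}
We use the following theorem \citep{RR,MW}: a Bayesian game with finite action sets, independent atomless types and bounded measurable utilities that depend only on the action profile and the agent's own type has a pure BNE. Apply it with the uniform distribution on the simplex of types. For each action that agent $i$ uses with positive probability, select one type that plays it and for which it is optimal. Give this type the probability of the action. The selected types are distinct and the distribution of each agent's action is unchanged. We obtain a finite prior with a pure BNE.
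\end{proof}

For $m\ge 2$, the classification therefore reduces to recognizing full matrices. This is easy for two agents with two actions $C$ and $D$. Call a type \emph{conformist} if it strictly prefers $C$ against $C$ and $D$ against $D$. Call it \emph{contrarian} if it strictly prefers $D$ against $C$ and $C$ against $D$.

\begin{prop}\label{prop:twobytwo}
With two agents, two actions and any number of local games, a payoff matrix fails to be full if and only if one agent has a conformist type and the other has a contrarian type.
\end{prop}

\begin{proof}
A prior concentrated on two such types has no pure BNE. Suppose there is no such pair. A type that is neither conformist nor contrarian has an action that is optimal against every strategy, and we let it play that action. If all types of one agent are of this kind, let the other agent respond optimally. Otherwise the remaining types of both agents are all conformist or all contrarian. Let them break ties in favour of $C$. The probability that an agent plays $C$ is then a function of the opponent's probability of playing $C$, and the two functions are both nondecreasing or both nonincreasing. Their composition is a nondecreasing self-map of $[0,1]$. It has a fixed point by Tarski's theorem \citep{Tarski}, and this gives a pure BNE.
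\end{proof}

This criterion amounts to four linear programs over the simplex of types. For larger games we have the following upper bound.

\begin{lemma}\label{lem:closed}
For every rational family of uniform multigames, $\{z:U_z\text{ is full}\}$ is effectively closed.
\end{lemma}

\begin{proof}
A finite prior has no pure BNE exactly when, for each of the finitely many pure strategy profiles, some type has a strictly profitable deviation. This condition is open in the types and their probabilities, so it suffices to consider rational priors. For a rational prior, the condition defines a computable finite union of open rational polyhedra in $z$. Enumerate the rational priors and the open rational boxes contained in these polyhedra.
\end{proof}

\subsection{Threshold strategies}

Consider a network game and let $x_j$ be the probability that agent $j$ plays $1$. A type $\theta$ of this agent must play $1$ if $\theta<\tau_j(x)$ and $0$ if $\theta>\tau_j(x)$. Hence a pure BNE exists if and only if some $x\in[0,1]^n$ satisfies
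\begin{equation}\label{eq:bne}
x_j\in\bigl\{\mu_j(\theta<\tau_j(x)),\ \mu_j(\theta\le\tau_j(x))\bigr\}\qquad\text{for all }j.
\end{equation}

\begin{dfn}[Perturbation]
An \emph{$\eta$-perturbation} of a network game $G$ is a double game with the same agents and actions such that every payoff in either local game is within $\eta$ of the corresponding payoff of $G$, and the payoffs of each agent depend only on its own action and those of its neighbours in $G$.
\end{dfn}

The perturbed payoffs need not be affine. Let $\delta_{j1}(x)$ and $\delta_{j2}(x)$ be the expected gains of agent $j$ from playing $1$ rather than $0$ in the two perturbed local games. They are multiaffine polynomials in the neighbours' probabilities. For $\eta<1/4$ we have $\delta_{j1}-\delta_{j2}>0$ on the cube, and the gain of type $\theta$ is
\[
(\delta_{j1}-\delta_{j2})(\tau'_j-\theta),\qquad\text{where }\tau_j'=\frac{\delta_{j1}}{\delta_{j1}-\delta_{j2}}.
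\]
So \eqref{eq:bne} applies with $\tau'_j$ in place of $\tau_j$. The coefficients of the numerator and denominator differ from those of $\tau_j$ and $1$ by at most a computable multiple of $\eta$. Therefore, as $\eta\to0$, the function $\tau_j'$ and its first derivatives converge to those of $\tau_j$ uniformly on $[-1,2]^n$, at a computable rate if $G$ is rational.

\begin{lemma}\label{lem:uniform}
Suppose a network game has no pure BNE when all types have the same finitely supported distribution $\mu$. Then $\mu$ can be chosen uniform on a finite set of rationals.
\end{lemma}

\begin{proof}
By the openness noted in Lemma~\ref{lem:closed}, we may assume that the probabilities are multiples of some $1/M$. We may then move the types slightly so that they avoid the finite set of values $\tau_j(x)$ with $x\in\{0,1/M,\dots,1\}^n$. Replace each type of probability $k/M$ by $k$ distinct nearby rational types of probability $1/M$, without reaching or crossing any of these values. The solutions of \eqref{eq:bne} do not change.
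\end{proof}

The next lemma reduces the number of agents to two.

\begin{lemma}\label{lem:lift}
For a bipartite network game $G$ with $n$ agents there is a quantity game $\widehat G$ with $2^n$ actions and the following property. The game $\widehat G$ has a pure BNE for the prior $(\mu_1,\mu_2)$ if and only if $G$ has one both when its two sides have type distributions $\mu_1,\mu_2$ and when they have type distributions $\mu_2,\mu_1$. The construction preserves rational families.
\end{lemma}

\begin{proof}
Identify a quantity $q=\sum_j2^{j-1}a_j$ with its binary digits $a\in\{0,1\}^n$, and put $R(a,a')=\sum_j2^{j-1}a_j\tau_j(a')$. The utility of type $\theta$ is
\[
\sum_j2^{j-1}a_j\bigl(\tau_j(a')-\theta\bigr).
\]
Since $\tau_j$ is affine, a strategy is optimal exactly when each digit $j$ follows the threshold rule at $\tau_j(x')$, where $x'$ is the vector of means of the opponent's digits. Since $G$ is bipartite, the conditions on the side-1 digits of agent 1 and the side-2 digits of agent 2 involve only these digits. They say that these digits form a pure BNE of $G$ with distributions $\mu_1,\mu_2$. The remaining digits give the same conditions with $\mu_1$ and $\mu_2$ exchanged.
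\end{proof}

\section{Games that test their prior}\label{sec:test}

\subsection{General remarks}

By \eqref{eq:bne}, an agent applies an unknown nondecreasing function to an affine combination of other agents' probabilities. We first set up a language for imposing requirements on such functions.

\begin{dfn}[System]
A \emph{system} consists of the following.
\begin{enumerate}
\item \emph{Tracks} $1,\dots,N$, divided into two sides. Track $j$ carries a value $y_j$ in $Y=[-N,4N]$.
\item For each track $j$, an \emph{input} $\ell_j(y)$. This is a sum, with signs $\pm$, of the values of some tracks of the opposite side, called the \emph{sources} of $j$.
\item Finitely many \emph{tests}. A test $\kappa$ has a set $S_\kappa$ of \emph{active} tracks and a finite set $\Psi_\kappa$ of affine functions of $y$. Each of these functions involves tracks of one side only.
\end{enumerate}
\end{dfn}

Perturbing a game will distort the inputs. To cover exact and perturbed games together, let $\eps\in\{0,1/10\}$. An \emph{$\eps$-deformation} specifies, for each track $j$ and each set $A$ of its sources, a $C^1$ function $\ell_j^A:Y^A\to\R$. We require that $\ell_j^A$ and its first partial derivatives be within $\eps$ of those of $\ell_j$ with the sources outside $A$ set to zero. In particular $\ell_j^A$ is strictly monotone in each variable, in the same direction as $\ell_j$. For $\eps=0$ there is no distortion, and only this case is needed for Theorem~\ref{thm:universal}.

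\begin{dfn}[Assignments and states]
Fix a system and an $\eps$-deformation. An \emph{assignment} gives each track a nondecreasing function $f_j:\R\to Y$. It is \emph{simple} if every $f_j$ takes finitely many values, all in $[0,1]$.

For a set $S$ of tracks, an \emph{$S$-state} is a vector $y$ with $y_j=0$ for $j\notin S$ and
\[
y_j=f_j\bigl(\ell_j^{A}(y)\bigr)\quad\text{for }j\in S,
\]
where $A$ is the set of sources of $j$ that belong to $S$. The assignment \emph{passes at level $\sigma$} if, for every test $\kappa$ and every $S_\kappa$-state $y$, some $\psi\in\Psi_\kappa$ satisfies $\psi(y)>\sigma$.
\end{dfn}

We will describe tests by requirements built from inequalities $\psi>0$ using ``and'' and ``or''. Writing a requirement in conjunctive normal form turns it into finitely many tests with the same active set. Passing at level $\sigma$ then means that the requirement holds in every state when each $\psi>0$ is replaced by $\psi>\sigma$.

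\subsection{From systems to games}

\begin{prop}\label{prop:compile}
Let $\eps=1/10$. From a system with rational coefficients one can compute a bipartite network game $G$ with rational payoffs and a rational $\eta>0$ such that each $\eta$-perturbation $G'$ of $G$ determines an $\eps$-deformation with the following properties.
\begin{enumerate}
\item[(a)] If $G'$ has no pure BNE for some prior, then some assignment passes at level $-\eps$. If the prior is finite, the functions of this assignment have finite ranges.
\item[(b)] If some simple assignment passes at level $\eps$, then $G'$ has no pure BNE for some finite prior in which all agents have the same distribution.
\end{enumerate}
For $G'=G$, both properties also hold with $\eps=0$. In this form they remain true when the coefficients of the functions $\psi$ are rational affine functions of $z\in[0,1]^d$, and the resulting games $G_z$ form a rational family.
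\end{prop}

\begin{proof}
\emph{Construction.} There are three groups of agents.

A \emph{switch} is a pair of agents, one on each side. Each has threshold $4x-3/2$, where $x$ is the probability that its partner plays $1$. We introduce a switch $g_j$ for every track and a switch $o_\kappa$ for every test. Inside the threshold of an agent, the name of a switch stands for the probability of its member on the side opposite to that agent.

Each track $j$ is represented by a \emph{track agent} on the same side. Define
\[
y_j=4Nx_j-(j-1)g_j,\qquad \omega_j(t)=\frac1N\Bigl(j-\frac12+\frac{t}{20N^2}\Bigr),\qquad \tau_j=\omega_j(\ell_j(y))-2(1-g_j).
\]
Always $y_j\in Y$. Inputs, deformed or not, are at most $5N^2$ in absolute value, so $\omega_j$ sends them into the interval
\[
J_j=\Bigl[\frac{j-3/4}{N},\frac{j-1/4}{N}\Bigr].
\]
In particular $\tau_j\le-1$ when $g_j=0$.

A \emph{guard} for an affine function $\varphi$ is a pair of agents $\alpha,\beta$ on opposite sides, with
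\[
\tau_\alpha=1+\varphi+B'x_\beta,\qquad \tau_\beta=\tfrac52-4x_\alpha .
\]
Here $B'$ is a rational upper bound for $1+|\varphi|$ on the cube of probabilities, and $\alpha$ is placed opposite to any tracks in $\varphi$. Choose a rational $B\ge1+|\psi(y)|$ for all test functions $\psi$ and all $y\in Y^N$. We add a guard for $\sum_\kappa o_\kappa-\frac12$ and, for each test $\kappa$, guards for
\begin{equation}\label{eq:guards}
g_j-o_\kappa+\tfrac12\ \ (j\in S_\kappa),\qquad \tfrac32-g_j-o_\kappa\ \ (j\notin S_\kappa),\qquad B(1-o_\kappa)-\psi(y)\ \ (\psi\in\Psi_\kappa).
\end{equation}
This defines a bipartite network game $G$. If there is a parameter $z$, take $B$ and $B'$ independent of $z$. The games $G_z$ then form a rational family.

Let $G'$ be a perturbation, with thresholds $\tau'$. Define $\ell_j^A$ as $\omega_j^{-1}\circ\tau_j'$, evaluated at $g_j=1$, at $g_k=1$ and $x_k=(y_k+k-1)/(4N)$ for $k\in A$, and at $g_k=x_k=0$ for the other sources $k$. These points lie in $[-1,2]^n$. We can therefore compute $\eta$ so small that the functions $\ell_j^A$ form an $\eps$-deformation and $|\tau'-\tau|\le\eps$ on the cube for every agent. For $G'=G$ both facts hold with $\eps=0$. The rest of the proof uses nothing else about $G'$.

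\emph{Proof of (a).} Given a prior, let $\mu_j$ be the distribution of track agent $j$ and put
\[
f_j(t)=4N\,\mu_j\bigl(\theta\le\omega_j(t)\bigr)-(j-1).
\]
This is an assignment, with finite ranges if the prior is finite. Suppose it does not pass at level $-\eps$. Then there are a test $\kappa$ and an $S_\kappa$-state $y$ with $\psi(y)\le-\eps$ for all $\psi\in\Psi_\kappa$. We construct a solution of \eqref{eq:bne}.

Set both agents of $o_\kappa$, and of each $g_j$ with $j\in S_\kappa$, to $1$. Set all other switches to $0$. Put $x_j=(y_j+j-1)/(4N)$ for $j\in S_\kappa$ and $x_j=0$ for the other tracks. In every guard put $x_\alpha=1$ and $x_\beta=0$.

A switch agent set to $1$ has threshold above $1$. A switch agent set to $0$, an inactive track agent and an agent $\beta$ all have negative thresholds. An active track agent has threshold $\tau_j'=\omega_j(\ell_j^A(y))$, so $x_j=\mu_j(\theta\le\tau_j')$ by the definition of a state. Finally, every guarded function is at least $\eps$, so $\tau'_\alpha\ge1$ in every guard. Thus \eqref{eq:bne} holds and $G'$ has a pure BNE.

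\emph{Proof of (b).} Let $f$ be a simple assignment that passes at level $\eps$. Let $T_j=\{t_1<\dots<t_s\}$ be the set of all values of the functions $\ell_j^A$ when each $y_k$ ranges over the values of $f_k$. Define a distribution $\mu$ as follows. Put mass $3/4$ at $\theta=1$. For each track $j$, put the following masses, in units of $1/(4N)$:
\[
f_j(t_1)\ \text{ at }\frac{j-7/8}{N},\qquad f_j(t_{i+1})-f_j(t_i)\ \text{ at }\omega_j\Bigl(\frac{t_i+t_{i+1}}2\Bigr),\qquad 1-f_j(t_s)\ \text{ at }\frac{j-1/8}{N}.
\]
Each track contributes mass $1/(4N)$. Suppose $G'$ has a pure BNE when all agents have distribution $\mu$.

Every probability $x$ is at least $3/4$ or at most $1/4$, according to the action of the type $\theta=1$. The threshold of a switch agent is accordingly above $1$ or below $0$. Hence the two agents of each switch are both at $1$ or both at $0$.

Consider a guard. If $x_\alpha\le1/4$, then $\tau_\beta'>1$ and $x_\beta=1$. This gives $\tau'_\alpha>1$ and $x_\alpha=1$, a contradiction. So $x_\alpha\ge3/4$, which gives $x_\beta=0$. As the type $\theta=1$ of agent $\alpha$ plays $1$, we have $\tau_\alpha'\ge1$, and therefore $\varphi\ge-\eps$.

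It follows that $o_\kappa=1$ for some test $\kappa$. By \eqref{eq:guards}, we have $g_j=1$ exactly for $j\in S_\kappa$, and
\begin{equation}\label{eq:violation}
\psi(y)\le\eps\quad\text{for all }\psi\in\Psi_\kappa.
\end{equation}
For $j\notin S_\kappa$ the threshold is negative, so $x_j=y_j=0$. For $j\in S_\kappa$ the threshold is $\omega_j(\ell_j^A(y))\in J_j$. By the construction of $\mu$, this forces $y_j\in f_j(T_j)$, however ties are broken. Consequently the input of each active track $j$ lies in $T_j$. For $t\in T_j$ there is no atom at $\omega_j(t)$, and the mass below this point is $(j-1+f_j(t))/(4N)$. Hence $y_j=f_j(\ell_j^A(y))$. So $y$ is an $S_\kappa$-state, and \eqref{eq:violation} contradicts the choice of $f$.
\end{proof}

\subsection{Chains}\label{sec:chains}

A test says that something holds in \emph{every} state. To follow a computation we must also say that a next step \emph{exists}. We will represent steps by fixed points of a ring of four tracks. Tests cut the next ring open and verify that it maps a suitable interval into itself. Tarski's theorem then supplies the next step.

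From now on a track and its value have the same name. Suppose a track $y$ is meant to take the values $0,1/L,\dots,1$. The requirement that $y$ \emph{reads} $i$ is the conjunction of the two inequalities $\frac18\pm(Ly-i)>0$. The requirement that $y$ \emph{avoids} $i$ is the disjunction of the two inequalities $\pm(Ly-i)-\frac12>0$. We say that $y$ is \emph{near} $i$ if $|Ly-i|<1/4$. Since $\eps\le1/10$, two facts hold.
\begin{enumerate}
\item At level $-\eps$, a track that reads $i$ is near $i$, and a track that avoids $i$ is not near $i$.
\item If $Ly$ is an integer, then at level $\eps$ the track reads that integer and avoids all others.
\end{enumerate}

\begin{dfn}[Chain]
A \emph{chain} has three \emph{blocks} $b\in\{0,1,2\}$, with successors $0^+=1$, $1^+=2$ and $2^+=1$. Block $b$ has the following tracks, where $e\in\{1,3\}$ and arithmetic on $e$ is modulo $4$.
\begin{center}
\begin{tabular}{lllc}
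\toprule
Role & Track & Input & Side\\
\midrule
ring & $h_b^e$ & $h_b^{e-1}+\sum_{b_1:\,b_1^+=b}\bigl(p_{b_1}^{e,0}+p_{b_1}^{e,2}\bigr)$ & 1\\[2pt]
ring & $h_b^{e+1}$ & $h_b^e$ & 2\\[2pt]
probes & $p_b^{e,0},\ p_b^{e,2}$ & $h_b^1$ & 2\\[2pt]
reference & $r_b^e$ & $h_b^2$ & 1\\[2pt]
comparator & $c_b^e$ & $h_{b^+}^e-r_b^e$ & 2\\
\bottomrule
\end{tabular}
\end{center}
Comparators have $L=2$. Write $H_b=\{h_b^1,\dots,h_b^4\}$ and $C_b=\{r_b^1,r_b^3,c_b^1,c_b^3\}$. For each $b$, each $e\in\{1,3\}$ and each $i\in\{0,2\}$, test $(b,e,i)$ has active set
\[
H_b\cup C_b\cup\{p_b^{e,i},\,h_{b^+}^e,\,h_{b^+}^{e+1},\,h_{b^+}^{e+2}\}
\]
and requires that $c_b^e$ reads $i$ and $c_b^{e+2}$ reads $1$.
\end{dfn}

A \emph{node} of block $b$ is an $H_b$-state. A node $\nu$ of block $b$ and a node $\nu'$ of block $b^+$ determine a unique $(H_b\cup H_{b^+}\cup C_b)$-state, and all such states arise in this way. We say that $\nu$ is \emph{linked} to $\nu'$ if $c_b^1$ is near $1$ in this state. Similarly, the states of test $(b,e,i)$ correspond bijectively to the nodes of block $b$, because the active tracks outside $H_b$ can be evaluated one after another and none of them is a source of a track in $H_b$.

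We will use chains inside larger systems. The additional tracks will never be sources of chain tracks, so the next two lemmas will apply there too.

\begin{lemma}\label{lem:sound}
If an assignment passes the tests of a chain at level $-\eps$, there is an infinite sequence of nodes $\nu_0,\nu_1,\dots$, with $\nu_0$ in block $0$, in which each node is linked to the next.
\end{lemma}

\begin{proof}
Going once around the ring $H_0$ defines a nondecreasing self-map of $Y$. By Tarski's theorem it has a fixed point, which gives $\nu_0$. It remains to show that any node $\nu$ of any block $b$ is linked to some node.

The node $\nu$ fixes the references and probes of block $b$. For $e\in\{1,3\}$, the value of $c_b^e$ is then a nondecreasing function of the value of $h_{b^+}^e$. The values of $h_{b^+}^e$ for which $c_b^e$ is near $1$ thus form an interval $I^e\subseteq Y$. Let $\Phi^e:Y\to Y$ be the nondecreasing map that computes $h_{b^+}^{e+2}$ from $h_{b^+}^e$ along the ring, with no probe feeding $h_{b^+}^{e+2}$.

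Let $s_0^e$ and $s_2^e$ be the values of $h_{b^+}^e$ in the states of tests $(b,e,0)$ and $(b,e,2)$ that extend $\nu$. At these values $c_b^e$ is near $0$ and near $2$, respectively. Hence $s_0^e<s_2^e$ and $I^e\subseteq[s_0^e,s_2^e]$. The same two tests show that $\Phi^e(s_0^e)$ and $\Phi^e(s_2^e)$ lie in $I^{e+2}$. By monotonicity,
\[
\Phi^e\bigl([s_0^e,s_2^e]\bigr)\subseteq I^{e+2}\subseteq[s_0^{e+2},s_2^{e+2}].
\]
So $\Phi^3\circ\Phi^1$ maps $[s_0^1,s_2^1]$ into its subset $I^1$. Tarski's theorem gives a fixed point in $I^1$. This fixed point defines a node of block $b^+$ to which $\nu$ is linked.
\end{proof}

Conversely, a simple assignment can hold a chain of any finite length. Fix $T\ge2$. Assign an index $k\in\{0,\dots,T\}$ to block $0$ if $k=0$, to block $1$ if $k$ is odd, and to block $2$ otherwise. Put $k^*=k+1$ for $k<T$ and $T^*=T-1$. If $k$ belongs to block $b$, then $k^*$ belongs to block $b^+$. Within each block the map $k\mapsto k^*$ is nondecreasing.

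\begin{lemma}\label{lem:complete}
Fix an $\eps$-deformation and \emph{addresses} $1/3<s_0<\dots<s_T<2/3$. There is a simple assignment that passes the tests of the chain at level $\eps$ and has the following properties.
\begin{enumerate}
\item The nodes of block $b$ are exactly the vectors $(s_k,s_k,s_k,s_k)$ with $k$ in block $b$. We call this vector node $k$.
\item For nodes $k$ of block $b$ and $k'$ of block $b^+$, we have $2c_b^1=1+\sgn(k'-k^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a track has a single active source, with sign $+$, its input is strictly increasing in that source. We can therefore make its value any prescribed nondecreasing function of the source with finitely many values in $[0,1]$.

Choose $\delta>0$ smaller than half of every gap between addresses, with all $s_k\pm\delta$ in $(1/3,2/3)$. Let $D_b$ be the set of addresses of block $b$, and let $D_b'=D_b+\{-\delta,0,\delta\}$. Let $h_b^2$ and $h_b^4$ round the preceding ring value to the nearest point of $D_b$. Let $h_b^1$ and $h_b^3$, when no probe feeds them, round it to the nearest point of $D_b'$. Break ties downwards. In a node we have $h_b^2\in D_b$, and all four roundings fix $D_b$. This proves the first property.

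Consider node $k$ of block $b$. Choose the value of $p_b^{e,i}$ at this node so that the probe alone gives $h_{b^+}^e$ the same input as the ring value $s_{k^*}+(i-1)\delta$ alone. This target lies in $(1/3-\eps,2/3+\eps)$. As the probe goes from $0$ to $1$, the input it gives increases continuously from at most $\eps$ to at least $1-\eps$. So the required value exists, is unique, and is nondecreasing in $k$ within the block.

Choose the value of $r_b^e$ at node $k$ so that the input of $c_b^e$ vanishes when $h_{b^+}^e=s_{k^*}$. That input is positive at $r_b^e=0$ and negative at $r_b^e=1$. Again the required value exists, is unique, and is nondecreasing in $k$. Give each comparator the function $t\mapsto(1+\sgn t)/2$. This proves the second property.

In the state of test $(b,e,i)$ at node $k$, we have $h_{b^+}^e=s_{k^*}+(i-1)\delta$ and $h_{b^+}^{e+1}=h_{b^+}^{e+2}=s_{k^*}$. Thus $2c_b^e=i$ and $2c_b^{e+2}=1$, as required.
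\end{proof}

\section{The full set of double games}\label{sec:full}

\subsection{Universality}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \citep{Mat}: every computably enumerable set of tuples of positive integers is a coordinate projection of the set of positive integer zeros of a polynomial with integer coefficients.

\begin{thm}\label{thm:universal}
For a set $P\subseteq[0,1]^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is effectively closed.
\item[(ii)] $P=\{z:U_z\text{ is full}\}$ for a rational family of uniform multigames.
\item[(iii)] The same holds for a rational family of bipartite network games.
\item[(iv)] The same holds for a rational family of quantity games.
\end{enumerate}
The families in (iii) and (iv) can be chosen with two further properties. For $z\in P$, a pure BNE exists for every independent prior, finite or not. For $z\notin P$, there is a finite set of rationals such that no pure BNE exists when all types are independent and uniform on this set.
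\end{thm}

\begin{proof}
Each of (iii) and (iv) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:closed}. By Lemma~\ref{lem:lift}, it suffices to assume (i) and construct the family in (iii) with the two further properties.

\emph{A Diophantine description.} Intersect the removed boxes with $(-1/2,2)^d$. Each nonempty box then has the form
\[
\{z:\ n_i<(1+z_i)n_0<n_{d+i}\text{ for }1\le i\le d\}
\]
with positive integers $n_0,\dots,n_{2d}$, and the tuples describing these boxes form a computably enumerable set. So there is an integer polynomial $Q$ such that a point $z$ of the cube lies outside $P$ if and only if some vector $\nn=(n_0,n_1,\dots)$ of positive integers satisfies
\[
Q(\nn)^2<1,\qquad n_i<(1+z_i)n_0<n_{d+i}\quad(1\le i\le d).
\]
Add to $\nn$ one coordinate that appears in none of these conditions. Let $\pi(\nn)$ be the vector of all monomials in $\nn$ up to a sufficiently large degree. After moving negative terms to the other side, the conditions take the form
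\begin{equation}\label{eq:dio}
E_l(z)\cdot\pi(\nn)>F_l(z)\cdot\pi(\nn)\qquad(0\le l\le2d),
\end{equation}
where the vectors $E_l(z),F_l(z)$ are rational affine functions of $z$ and are nonnegative on the cube. By the binomial theorem, for each unit vector $\mathbf e_i$ there is a nonnegative integer matrix $M_i$ with
\[
M_i\pi(\nn)=2\pi(\nn+\mathbf e_i).
\]
Also, $\pi(1,\dots,1)$ is the all-ones vector.

\emph{The system.} Take a chain and let $\eps=0$. Add to each block $b$ two vectors of tracks $\lo_b$ and $\up_b$, indexed by the monomials, all on side 2 with input $h_b^1$. Let $W_b$ be the set of these tracks. They will hold lower and upper bounds on a multiple of $\pi(\nn)$. Inequalities between vectors are meant coordinatewise. Add the following tests.
\begin{enumerate}
\item With $H_0\cup W_0$ active, every coordinate of $\lo_0$ is positive and smaller than every coordinate of $\up_0$.
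\item For each $b$, with $H_b\cup H_{b^+}\cup C_b\cup W_b\cup W_{b^+}$ active, either $c_b^1$ avoids $1$ or one of the following holds:
\begin{align}
&E_l(z)\cdot\lo_b>F_l(z)\cdot\up_b\quad\text{for all }l,\label{eq:accept}\\
&\lo_{b^+}<M_i\lo_b\ \text{ and }\ \up_{b^+}>M_i\up_b\quad\text{for some }i.\label{eq:step}
\end{align}
\end{enumerate}
Let $(G_z)$ be the rational family given by Proposition~\ref{prop:compile}.

\emph{Suppose $G_z$ has no pure BNE for some prior.} Then some assignment passes at level $0$. Take linked nodes $\nu_0,\nu_1,\dots$ from Lemma~\ref{lem:sound}, and write $\lo(k),\up(k)$ for the values that $\nu_k$ gives to the new tracks of its block. By the second test, \eqref{eq:accept} or \eqref{eq:step} holds at each step $k$.

By the first test, there is $\lambda>0$ such that
\begin{equation}\label{eq:bounds}
\lo(k)\le\lambda2^k\pi(\nn^{(k)})\le\up(k)
\end{equation}
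holds for $k=0$ with $\nn^{(0)}=(1,\dots,1)$. If \eqref{eq:bounds} and \eqref{eq:step} hold at step $k$, then \eqref{eq:bounds} holds at step $k+1$ with $\nn^{(k+1)}=\nn^{(k)}+\mathbf e_i$, because $M_i$ is nonnegative. This cannot continue forever, since all monomials are at least $1$ and all track values are at most $4N$. So \eqref{eq:accept} and \eqref{eq:bounds} hold together at some step $k$. They imply that $\nn^{(k)}$ satisfies \eqref{eq:dio}. Hence $z\notin P$.

\emph{Suppose $z\notin P$.} Choose a solution of \eqref{eq:dio} and a path $\nn^{(0)}=(1,\dots,1),\ \nn^{(1)},\dots,\nn^{(T)}$ leading to it, each step of which adds a unit vector. The unused coordinate lets us assume $T\ge2$. Take an assignment from Lemma~\ref{lem:complete}, and prescribe at node $k$ the values
\[
\lo(k)=\lambda(1-\xi)^{k+1}2^k\pi(\nn^{(k)}),\qquad \up(k)=\lambda(1+\xi)^{k+1}2^k\pi(\nn^{(k)}).
\]
Choose $\xi\in(0,1/2)$ so small that \eqref{eq:accept} holds at node $T$. Then choose $\lambda>0$ so small that all these values are at most $1$. They increase with $k$, so they are realized by a simple assignment.

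The first test is satisfied. In the second, consider nodes $k$ and $k'$. If $k'\ne k^*$, the comparator avoids $1$. If $k=T$, then \eqref{eq:accept} holds. Otherwise $k'=k+1$ and \eqref{eq:step} holds. So the assignment passes at level $0$. Proposition~\ref{prop:compile}(b) and Lemma~\ref{lem:uniform} give a common uniform distribution on a finite set of rationals for which $G_z$ has no pure BNE.
\end{proof}

For example, some line segment of quantity games meets the full set exactly in a Cantor set. The full set is therefore not semialgebraic in general.

\subsection{Stability under perturbation}

The preceding construction relies on exact arithmetic in the payoffs. Chains use only comparisons, and this allows a second construction that tolerates perturbations.

\begin{thm}\label{thm:robust}
From a Turing machine $\mathcal M$ one can compute a bipartite network game $G$ with rational payoffs and a rational $\eta>0$ such that:
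\begin{enumerate}
\item if $\mathcal M$ does not halt on the empty input, every $\eta$-perturbation of $G$ is full;
\item if $\mathcal M$ halts on the empty input, every $\eta$-perturbation of $G$ is hybrid.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{A local description of the computation.} By standard modifications, we may assume that $\mathcal M$ is deterministic, works on a one-way infinite tape without leaving it, and counts its steps. It then never repeats a configuration before halting. We let a halting configuration repeat forever.

The content of a cell consists of its symbol and, if the head is there, the state of the machine. Colour the pair $(t,k)$ of nonnegative integers by the contents of cells $k-1,k,k+1$ at time $t$, using a boundary mark for cell $-1$. Number the possible triples $0,\dots,L$. By induction on $t$, this \emph{diagram} is the only colouring that obeys the following rules at every $(t,k)$.
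\begin{itemize}
\item The triples at $(t,k)$ and $(t,k+1)$ agree on their two common cells.
\item The middle entry at $(t+1,k)$ results from the triple at $(t,k)$ by one step of the machine.
\item If $k=0$, the left entry is the boundary mark. If $t=0$, the middle entry is the initial content of cell $k$.
\end{itemize}
The rules specify a set of allowed patterns on the window $\{t,t+1\}\times\{k,k+1\}$. This set depends only on whether $t=0$ and whether $k=0$.

\emph{The system.} Take two chains, one for time and one for the tape. Mark the tracks of the second with a tilde. For each pair $(b,b')$ of blocks, one from each chain, add four tracks:
\begin{center}
\begin{tabular}{llc}
\toprule
Track & Input & Side\\
\midrule
$v_{bb'}$ & $h_b^1+\tilde h_{b'}^1$ & 2\\[2pt]
$v^+_{bb'},\ v^-_{bb'}$ & $v_{bb'}$ & 1\\[2pt]
$\gamma_{bb'}$ & $v^+_{bb'}-v^-_{bb'}$ & 2\\
\bottomrule
\end{tabular}
\end{center}
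The track $\gamma_{bb'}$ is meant to take the values $0,1/L,\dots,1$, which represent colours.

For each $(b,b')$ add a test. Its active set consists of $H_b\cup H_{b^+}\cup C_b$, the corresponding tracks for $b'$ in the second chain, and the new tracks of the four pairs in $\{b,b^+\}\times\{b',(b')^+\}$. It requires that $c_b^1$ avoids $1$, or $\tilde c_{b'}^1$ avoids $1$, or the four tracks $\gamma$ read an allowed pattern. Here $b=0$ stands for $t=0$, and $b'=0$ stands for $k=0$.

Let $G$ and $\eta$ be given by Proposition~\ref{prop:compile}. Fix an $\eta$-perturbation $G'$ and its $\eps$-deformation. By Proposition~\ref{prop:solutionless}, it suffices to show that $G'$ fails to be full exactly when $\mathcal M$ halts.

\emph{Suppose $G'$ is not full.} Some assignment with finite ranges passes at level $-\eps$. Lemma~\ref{lem:sound} gives linked sequences $(\nu_t)$ and $(\tilde\nu_k)$ in the two chains. Only their initial nodes lie in block $0$. A pair $(\nu_t,\tilde\nu_k)$ determines the value of the corresponding track $\gamma$, and this value is the same in every test in which that track is active.

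Apply the new test to the nodes $\nu_t,\nu_{t+1},\tilde\nu_k,\tilde\nu_{k+1}$. Neither comparator avoids $1$, so the four values of $\gamma$ are near the colours of an allowed pattern. A value is near at most one colour. We obtain a colouring that obeys all the rules, and it must be the diagram.

Since the ranges are finite, there are finitely many nodes. Hence $\nu_t$ and $\nu_{t'}$ are the same node of the same block for some $t<t'$. Rows $t$ and $t'$ of the diagram then coincide. The machine repeats a configuration, so it halts.

\emph{Suppose $\mathcal M$ halts.} Choose $T\ge2$ so that all rows of the diagram from $T-1$ on coincide, and likewise all columns from $T-1$ on. Apply Lemma~\ref{lem:complete} to both chains. Choose the time addresses first. Then choose the tape addresses in an interval so short that the input of each $v_{bb'}$ is different at all pairs of nodes. This is possible because that input is continuous and strictly increasing in both variables.

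Fix $(b,b')$ and omit these subscripts. Choose the function of $v$ to take distinct values in $[0,1]$ at these finitely many inputs. Let $v^-$ be strictly increasing on the resulting values of $v$, with values in $(1/3,2/3)$. At the pair of nodes $(t,k)$, choose $v^+$ so that the input of $\gamma$ equals $\xi$ times the colour of $(t,k)$.

For $\xi=0$, this equation has a unique solution $v^+\in(0,1)$, which increases strictly with $v^-$ and hence with $v$. There are finitely many pairs of nodes. So for small $\xi>0$ the solutions still lie in $(0,1)$ and increase with $v$, and they can be realized by a nondecreasing function of the input. Finally, let the function of $\gamma$ send $\xi i$ to $i/L$ for $0\le i\le L$. We obtain a simple assignment in which $L\gamma$ is exactly the colour of $(t,k)$.

In a state of a new test, either a comparator avoids $1$, or the four colours are those at $\{t,t^*\}\times\{k,k^*\}$ for some $t,k\le T$. By the choice of $T$, they form the window of the diagram at $(t,k)$, which is allowed. Thus the assignment passes at level $\eps$, and $G'$ is not full by Proposition~\ref{prop:compile}(b).
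\end{proof}

\subsection{Algorithmic results}

The proof of Lemma~\ref{lem:closed} gives a procedure that halts exactly on the rational payoff matrices that are not full. Fullness therefore belongs to $\Pi^0_1$, the class of complements of computably enumerable sets. This upper bound is attained.

\begin{corollary}\label{cor:undecidable}
There is a rational family $(U_z)_{z\in[0,1]}$ of quantity games with the following properties.
\begin{enumerate}
\item The set of positive integers $k$ for which $U_{1/k}$ is full is $\Pi_1^0$-complete, and in particular undecidable.
\item For hybrid $U_{1/k}$, the least number of types in a prior with no pure BNE is not bounded by any computable function of $k$.
\item If ZFC is consistent, there are infinitely many $k$ for which $U_{1/k}$ is full but ZFC does not prove this.
\end{enumerate}
The same holds for a rational family of bipartite network games.
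\end{corollary}

\begin{proof}
Let $\mathcal H$ be the halting set, coded by positive integers. Remove from $[0,1]$ the intervals $\bigl(\frac{2}{2k+1},\frac2{2k-1}\bigr)$ with $k\in\mathcal H$, and apply Theorem~\ref{thm:universal}. Then $U_{1/k}$ is full if and only if $k\notin\mathcal H$, which proves the first claim.

With a given bound on the number of types, the existence of a prior with no pure BNE is a first-order sentence about the real field. Such sentences are decidable by the Tarski--Seidenberg theorem. A computable bound would therefore decide $\mathcal H$.

If $U_{1/k}$ is not full, a finite calculation with a rational prior proves this in ZFC. So, assuming consistency, the $k$ for which ZFC proves fullness form a computably enumerable subset of the complement of $\mathcal H$. Every such subset omits infinitely many elements of that complement.
\end{proof}

One might still hope for a criterion that settles almost all games on each interaction graph. Theorem~\ref{thm:robust} rules this out.

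\begin{corollary}
Consider an algorithm that takes a directed interaction graph and a two-action double game on it with rational payoffs, and that accepts only full games. It need not halt on every input. There are a graph and a nonempty open set of games on that graph, all full, of which the algorithm accepts none.
\end{corollary}

\begin{proof}
Suppose not. Given a machine, compute $G$ and $\eta$ as in Theorem~\ref{thm:robust}, and run the algorithm in parallel on all rational $\eta$-perturbations of $G$. Some run accepts if and only if the machine does not halt. The non-halting machines would then be computably enumerable, which is false.
\end{proof}

\section{Conclusion}

We have determined how far the classification of uniform multigames with independent finite priors can go. With at least two local games the solutionless set is empty. With two agents and two actions, Proposition~\ref{prop:twobytwo} describes the full set, and one type per agent is enough to refute fullness. With enough actions for two agents, or enough agents with two actions, fullness is undecidable even for double games. Theorem~\ref{thm:universal} shows that effective closedness is the only general restriction on the full set along rational families. Theorem~\ref{thm:robust} shows that, for games on interaction graphs, the difficulty occurs on open sets of payoffs.

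Two questions remain. The fixed sizes in Corollary~\ref{cor:undecidable} are large and we have not estimated them. It would be useful to know whether fullness is decidable for two agents with three actions, or for three agents with two. Also, our quantity games have highly structured payoffs, and the perturbations in Theorem~\ref{thm:robust} create no new interactions. We do not know whether undecidability survives arbitrary small perturbations of a two-agent payoff matrix.

\end{document}
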